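# WHEN A SPARSE LINEAR PART LENGTHENS CONFIDENCE INTERVALS FOR THE NONPARAMETRIC FUNCTION IN HETEROGENEOUS PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Suppose $m$ subpopulations of size $n$ share a covariate law and a function $f$ of smoothness $\alpha\ge1$, but have unrelated $s$-sparse linear parts of dimension $p$. We study the shortest equal-tailed, fixed-length confidence interval for $f$ at a point, including its leading constant. We assume Gaussian errors with known variance, a known sparsity bound and Hölder ball, sub-Gaussian well-conditioned covariate residuals, conditional covariate means of smoothness $\alpha'\ge1$, and $ms^2\log^2(p\vee N)=o(n)$, where $N=mn$. For each such covariate law, the optimal half-length lies between two moduli of continuity, taken over $\ell_1$ balls with radii just below and just above $s/\sqrt n$. A one-round divide-and-conquer procedure attains the upper one. When $p\ge N$, the oracle constant is attainable over all these laws if and only if $ms^2=o(N^{(2\alpha'+1)/(2\alpha+1)})$. Far above this threshold the rate is unchanged, but the worst-case constant grows by an explicit factor. The number of subpopulations can therefore raise the efficiency bound even when $s=1$.

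*Key words and phrases.* Efficiency bound, heterogeneous data, modulus of continuity, oracle property.

**1. Introduction.** When the linear part of a partially linear model has fixed dimension, it does not affect the limiting law of a good estimator of the nonparametric function. Zhao, Cheng and Liu (2016) showed that this oracle property survives when the data come from many subpopulations with different linear coefficients. Lian, Zhao and Lv (2019), henceforth LZL, asked what happens when the linear part is sparse and high dimensional. They projected the spline basis off the linear covariates and proved asymptotic normality, with a variance at least as large as the oracle variance. They did not consider whether the excess is necessary.

Their theorem cannot settle this, because its $\ell_1$ bound on the projection coefficients already makes the excess negligible (Remark 2 below). Here we impose no condition on those coefficients and ask how short a confidence interval can be.

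For sparse additive models, Gregory, Mammen and Wahl (2021) attained the oracle minimax constant under sparsity conditions, and Guo and Zhang (2019) obtained a variance of the oracle order for a derivative. For linear functionals of a sparse vector, Collier, Comminges and Tsybakov (2017), Cai and Guo (2017) and Xie and Huang (2026) studied rates. These show the role of the squared sparsity but do not give constants.

The closest work concerns one coefficient in a linear model. Janková and van de Geer (2018) gave efficiency bounds based on least favorable directions that stay inside the sparse model. Van de Geer (2019) showed that the debiased lasso can have a smaller variance than the usual formula when the projection is not sparse, and proved efficiency in special cases. Under a known $\ell_1$ bound in place of sparsity, optimal intervals follow from the theory of Donoho (1994); see Armstrong and Kolesár (2018) and Armstrong, Kolesár and Kwon (2020).

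Our main contribution is a lower bound in which the least favorable direction need not be sparse, together with an upper bound that matches it without logarithmic loss. A direction of Euclidean length $N^{-1/2}$ spread over $ms^2$ coordinates has $\ell_1$ norm about $s/\sqrt n$. It can be imitated by giving each subpopulation its own $s$ randomly chosen coefficients of size about $n^{-1/2}$. A nuisance parameter with $ms$ nonzero entries in total thus acts on the efficiency bound through about $ms^2$ coordinates.

Under the assumptions in the abstract, this yields a necessary and sufficient condition for the oracle constant, and the exact worst-case constant well above the threshold. It also yields a design on which full projection is asymptotically optimal when $ms^2$ is large and strictly suboptimal when it is small. At the threshold itself we show that the oracle constant fails, but we do not find its replacement.

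Section 2 describes the model and the estimator. Section 3 contains the general bounds and the threshold, Section 4 the example, and Section 5 some remaining questions. Auxiliary lemmas are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms, and $v_S$ for $v$ with its entries outside $S$ set to zero. The norm of $L_2(Q)$ is $\|\cdot\|_Q$, and $\|\cdot\|_{n'}$ is its empirical version on a sample of size $n'$. For $a\ge1$, $[F]_a$ is the Hölder constant of order $a-i$ of $F^{(i)}$, where $i=\lceil a\rceil-1$. Put $\ell=\log(p\vee N)$. Limits are as $N\to\infty$, and $C$ is a constant that may change from line to line.

**2. The model and the estimator.** Subpopulation $j=1,\dots,m$ consists of $n$ observations

$$y_i=f(w_i)+\mathbf x_i^{\rm T}\beta^{(j)}+\epsilon_i,\qquad \|\beta^{(j)}\|_0\le s. \tag{2.1}$$

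All pairs $(w_i,\mathbf x_i)\in[0,1]\times\mathbb R^p$ have the same law $Q$, which may depend on $N$. The errors are $N(0,\sigma^2)$, and $f$ belongs to

$$\mathcal F=\{f:\|f\|_\infty\le L,\ [f]_\alpha\le L\},\qquad \alpha\ge1.$$

Fix $t\in(0,1)$ and $\delta\in(0,1/2)$. Put $z=\Phi^{-1}(1-\delta)$ and $\rho=z\sigma/\sqrt N$.

For a set $\mathcal Q'$ of covariate laws, let $q_N(\mathcal Q')$ be the infimum of those $q$ for which some estimator $\hat f$ satisfies

$$P(\hat f-f(t)>q)\le\delta\quad\text{and}\quad P(\hat f-f(t)<-q)\le\delta$$

for all $Q\in\mathcal Q'$, all $f\in\mathcal F$ and all $s$-sparse $\beta^{(1)},\dots,\beta^{(m)}$. This is the smallest half-length of an equal-tailed, fixed-length interval of level $1-2\delta$. When $\mathcal Q'=\{Q\}$ the covariate law is known, and we write $q_N(Q)$.

Our bounds use the modulus

$$\omega_Q(R)=\sup\{f(t): f\in\mathcal F,\ \|\beta\|_1\le R,\ \|f+\mathbf x^{\rm T}\beta\|_Q\le\rho\}. \tag{2.2}$$

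For a weight function $\kappa\in L_2(Q)$, let $b_\kappa=\sup_{f\in\mathcal F}|f(t)-E[\kappa f(w)]|$. By Lemma 1, for finite $R$,

$$\omega_Q(R)=\min_\kappa\big\{b_\kappa+R\|E[\kappa\mathbf x]\|_\infty+\rho\|\kappa\|_Q\big\}. \tag{2.3}$$

The three terms are the smoothing bias, the bias from the linear part, and $z$ standard errors. The ideal weights of LZL satisfy $E[\kappa\mathbf x]=0$. For all such weights, smoothing bias plus $z$ standard errors is at least $\omega_Q(\infty)$.

To define the estimator, let $\zeta=s\ell\sqrt N/n$, which will tend to zero. Choose $\tau\to0$ with $\tau^4\ge\zeta$, and set

$$k=\Big\lceil\frac{\tau^3n}{\ell}\Big\rceil,\quad \lambda=\tau^{-3/4}\sqrt{\frac\ell n},\quad \theta=\frac1{\tau\sqrt n},\quad R=\frac{s}{\tau^2\sqrt n},\quad R'=\frac s\tau\sqrt{\frac\ell n}.$$

These choices give

$$1/k+R'/\sqrt k\le2\tau/\sqrt N,\qquad s/\sqrt k\to0. \tag{2.4}$$

Split each subpopulation into a pilot sample of size $n_1=\lceil\tau n\rceil$ and a main sample of size $n_2=n-n_1$.

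*Step 1: screening.* Let $(\mathbf Y,\mathbf X)$ be the pilot data of subpopulation $j$, and let $\mathbf e_l$ be the $l$th unit vector. For each $l\le p$, let $v_l\in\mathbb R^{n_1}$ minimize

$$\sup_{f\in\mathcal F}\Big|\sum_iv_if(w_i)\Big|+k^{-1/2}\|\mathbf X^{\rm T}v-\mathbf e_l\|_\infty+k^{-1}\sqrt{n_1}\|v\|. \tag{2.5}$$

Put $T_l=v_l^{\rm T}\mathbf Y$, and let $J$ be the matrix with rows $v_l^{\rm T}\mathbf X$. Let $\bar\beta$ minimize $\|b\|_1$ subject to $\|T-Jb\|_\infty\le\lambda$. Define

$$\tilde\beta=\bar\beta+T-J\bar\beta,\qquad \hat S_j=\{l:|\tilde\beta_l|>\theta\},\qquad \hat\beta^{(j)}=\bar\beta_{\hat S_j}.$$

This combines the selector of Candès and Tao (2007) with the debiasing of Zhang and Zhang (2014) and Javanmard and Montanari (2014). As in Collier, Comminges and Tsybakov (2017), the threshold need not reach the usual level $\sqrt{\ell/n}$.

*Step 2: local weights.* Let

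$$\mathcal K_j=\{(f,d):f\in\mathcal F,\ \|d\|_1\le R',\ \|d_{\hat S_j^c}\|_1\le R\}.$$

For weights $a$ on the main sample, put

$$b_j(a)=\sup_{(f,d)\in\mathcal K_j}\Big|f(t)-\sum_ia_i\{f(w_i)+\mathbf x_i^{\rm T}d\}\Big|,\qquad e_j(a)=\frac{z\sigma\|a\|}{\sqrt m}.$$

Let $a^{(j)}$ minimize $b_j(a)+e_j(a)$, and write $b_j,e_j$ for the two terms at the minimizer. The subpopulation reports three numbers:

$$\hat f_j=\sum_ia_i^{(j)}(y_i-\mathbf x_i^{\rm T}\hat\beta^{(j)}),\qquad e_j,\qquad \hat q_j=b_j+e_j.$$

*Step 3: aggregation.* With $\varpi_j=e_j^{-1}/\sum_{j'}e_{j'}^{-1}$, set

$$\check f=\sum_j\varpi_j\hat f_j,\qquad \hat q=(1+\tau^{1/4})\sum_j\varpi_j\hat q_j.$$

If a step is undefined, take $\check f=\hat q=0$. The procedure uses $\mathcal F$, $\sigma$ and $s$, but no knowledge of $Q$.

**3. Asymptotic properties.** Write $g(w)=E[\mathbf x|w]$, $u=\mathbf x-g(w)$ and $\Sigma_u=E[uu^{\rm T}]$. Fix constants $M\ge1$, $\Lambda>0$ and $\alpha'\ge1$.

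(B1) The pairs $(w_i,\mathbf x_i)$ are i.i.d. The errors are i.i.d. $N(0,\sigma^2)$ and independent of them. The variable $w$ has a fixed density $\nu$, continuous at $t$, with $1/M\le\nu\le M$.

(B2) $\|g_l\|_\infty\le M$ and $[g_l]_{\alpha'}\le M$ for every $l\le p$.

(B3) $E[\exp(v^{\rm T}u)|w]\le\exp(M\|v\|^2/2)$ for all $v$, and $\Sigma_u\succeq M^{-1}I$.

(B4) $E[gg^{\rm T}]\preceq\Lambda\Sigma_u$.

(B5) $ms^2\ell^2=o(n)$, that is, $\zeta\to0$.

Let $\mathcal Q$ be the set of covariate laws satisfying (B1)–(B4). All remainder terms below are uniform over $\mathcal Q$, $f$ and the $\beta^{(j)}$.

Assumption (B4) says that $w$ explains at most a fraction $\Lambda/(1+\Lambda)$ of $E(v^{\rm T}\mathbf x)^2$. It follows, for some $\Lambda$, from the eigenvalue conditions of LZL. Their Theorem 3.2 requires $Kms^2\ell^2=o(n)$, where $K$ is the spline dimension, so (B5) is weaker. On the other hand, our errors are Gaussian, and (B3) is a condition on the whole vector $u$.

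For $H=f+\mathbf x^{\rm T}\beta$ we have $\|H\|_Q^2=\|f+g^{\rm T}\beta\|_Q^2+\beta^{\rm T}\Sigma_u\beta$. Hence

$$\|\beta\|\le\sqrt M\|H\|_Q,\quad \|g^{\rm T}\beta\|_Q\le\sqrt\Lambda\|H\|_Q,\quad \|f\|_Q\le\sqrt{1+\Lambda}\|H\|_Q. \tag{3.1}$$

Also $E[\mathbf x\mathbf x^{\rm T}]\preceq(1+\Lambda)MI$. Finally, put $h=N^{-1/(2\alpha+1)}$ and

$$q_N^0=c_0h^\alpha,\qquad c_0=\sup\Big\{\phi(0):[\phi]_\alpha\le L,\ \nu(t)\int_{\mathbb R}\phi^2\le z^2\sigma^2\Big\}. \tag{3.2}$$

Asymptotically, $q_N^0$ is the optimal half-length when the $\beta^{(j)}$ are known. This is classical (Donoho (1994)); it also follows from Lemma 2 with $\beta^*=0$ and Theorem 3.3(ii) with $m=s=p=1$.

THEOREM 3.1. *Under* (B1)–(B5), *for any sequence $A\to\infty$,*

$$q_N(Q)\ge(1-o(1))\,\omega_Q\Big(\frac{s}{A\sqrt n}\Big).$$

PROOF. Let $(f^*,\beta^*)$ attain this modulus, and fix $c\in(0,1)$. Apply Lemma 2 to $(cf^*,c\beta^*)$ with $\eta=2/A$. By (3.1), $\sqrt N\|\beta^*\|\le C$. The left side of (A.1) is therefore at least $\Phi(-cz)-o(1)$, which eventually exceeds $\delta$. Thus $q_N(Q)\ge cf^*(t)$ for large $N$. Let $c\uparrow1$. □

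THEOREM 3.2. *Assume* (B1)–(B5), *let $A\to\infty$, and take $\tau=\max(A^{-1/2},\zeta^{1/4})$. Each of the events $\{\check f-f(t)>\hat q\}$ and $\{\check f-f(t)<-\hat q\}$ has probability at most $\delta+o(1)$. With probability tending to one,*

$$\hat q\le(1+o(1))\,\omega_Q\Big(\frac{As}{\sqrt n}\Big).$$

*Consequently, $q_N(\mathcal Q')\le(1+o(1))\sup_{Q\in\mathcal Q'}\omega_Q(As/\sqrt n)$ for every $\mathcal Q'\subseteq\mathcal Q$.*

REMARK 1. The two bounds agree except where the modulus changes over a narrow range of radii. For any sequence of laws $Q$, the functions $x\mapsto\omega_Q(N^{(x-1)/2})/q_N^0$ are nondecreasing, and they are bounded by Lemma 5. By Helly's theorem they converge along a subsequence to a nondecreasing function $\mathcal E$. Along that subsequence, if $ms^2=N^{x+o(1)}$, then $q_N(Q)/q_N^0\to\mathcal E(x)$ unless $x$ is one of the countably many jumps of $\mathcal E$. Knowledge of $Q$ then does not improve the constant.

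REMARK 2. The variance in LZL is asymptotically the oracle variance under their assumption (A6). Let $B$ be their B-spline basis, whose $K$ components sum to $\sqrt K$. Put

$$\Gamma=E[BB^{\rm T}],\qquad \gamma=(E[\mathbf x\mathbf x^{\rm T}])^{-1}E[\mathbf xB^{\rm T}],\qquad \Pi=\gamma^{\rm T}E[\mathbf xB^{\rm T}].$$

Their variance is $\sigma^2B^{\rm T}(t)(\Gamma-\Pi)^{-1}B(t)/N$. The oracle variance has $\Pi=0$ and is of order $K/N$.

By (B4) and the Cauchy–Schwarz inequality, $\Pi\preceq\Lambda\Gamma/(1+\Lambda)$. The two quadratic forms therefore differ by at most $(1+\Lambda)b^{\rm T}\Pi b$, where $b=\Gamma^{-1}B(t)$. The entries of $\Gamma^{-1}$ decay geometrically away from the diagonal (Demko (1977)), so $\|b\|_1\le C\sqrt K$. By (B2), $\|\Pi\|_{\max}\le CK^{-1/2}\max_i\|\gamma_i\|_1$, where $\gamma_i$ is the $i$th column of $\gamma$. The ratio of the variances is thus

$$1+O\big(K^{-1/2}\max_i\|\gamma_i\|_1\big),$$

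and (A6) requires this maximum to be bounded.

PROOF OF THEOREM 3.2. Since $R\le As/\sqrt n$, it suffices to compare $\hat q$ with $\omega=\omega_Q(R)$. By Lemma 5, $\omega\asymp q_N^0$. Let $\kappa$ attain (2.3) and put $r=E[\kappa\mathbf x]$, so that

$$b_\kappa+R\|r\|_\infty+\rho\|\kappa\|_Q=\omega,\qquad \rho\|r\|\le C\rho\|\kappa\|_Q\le C\omega. \tag{3.3}$$

We work on the event that Lemma 3 holds for all $2m$ subsamples and Lemma 4 holds for this $r$. It has probability $1-o(1)$ and does not involve the errors of the main samples.

We first bound the local lengths. Take $(f,d)\in\mathcal K_j$ and $H=f+\mathbf x^{\rm T}d$. From $E[\kappa f]=E[\kappa H]-r^{\rm T}d$ and (3.1),

$$f(t)\le b_\kappa+R\|r\|_\infty+\big(\|\kappa\|_Q+\sqrt M\|r_{\hat S_j}\|\big)\|H\|_Q.$$

By Lemma 1, $\hat q_j$ is the supremum of $f(t)$ over those $(f,d)\in\mathcal K_j$ with $\|H\|_{n_2}\le z\sigma/\sqrt{mn_2}$. For such pairs, Lemma 3 and (2.4) give $\|H\|_Q\le(1+C\tau)\rho$. Therefore

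$$\hat q_j\le(1+C\tau)\omega+C\rho\|r_{\hat S_j}\|\le Cq_N^0. \tag{3.4}$$

Next we bound the aggregation weights. Choose a constant $\mu$ so large that the function $\psi_\mu$ of Lemma 5 has $\psi_\mu(t)\ge\hat q_j+q_N^0$ for all $j$. We have $(\psi_\mu,0)\in\mathcal K_j$, and $\|\psi_\mu\|_{n_2}\le C\rho$ by Lemma 3. Hence

$$\psi_\mu(t)\le b_j+\sqrt{n_2}\|a^{(j)}\|\,\|\psi_\mu\|_{n_2}\le\hat q_j+Ce_j.$$

It follows that $q_N^0/C\le e_j\le\hat q_j\le Cq_N^0$, and so $\varpi_j\le C/m$.

Average (3.4) and apply Lemma 4(c). Since $\rho\sqrt s/R\le C\tau^2$, (3.3) gives

$$\sum_j\varpi_j\hat q_j\le(1+C\tau)\omega+C\rho\big(\sqrt s\|r\|_\infty+\tau^{1/4}\|r\|\big)\le(1+C\tau^{1/4})\omega.$$

This proves the bound on $\hat q$.

For coverage, let $\eta_j=\|\beta^{(j)}_{\hat S_j^c}\|_1/R$. By Lemma 4(a), the pair $(f,\beta^{(j)}-\hat\beta^{(j)})/(1+\eta_j)$ lies in $\mathcal K_j$. Thus $\check f-f(t)$ differs from the noise term $\sum_j\varpi_j\sum_ia_i^{(j)}\epsilon_i$ by at most

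$$\sum_j\varpi_j(1+\eta_j)b_j\le\sum_j\varpi_jb_j+C\sqrt\tau\,q_N^0,$$

where we used Lemma 4(b). Given the pilot data and all covariates, the noise term is centered Gaussian. The products $\varpi_je_j$ are all equal, so $z$ times its standard deviation is

$$\Big(m\sum_j\varpi_j^2e_j^2\Big)^{1/2}=\sum_j\varpi_je_j.$$

Finally, $C\sqrt\tau\,q_N^0\le\tau^{1/4}\sum_j\varpi_j\hat q_j$ for large $N$. Both tail bounds follow.

For the last assertion, run the procedure with $cz$ in place of $z$, for a fixed $c>1$. The tail probabilities then fall below $\delta$. The modulus grows by a factor of at most $c$, as one sees by dividing a feasible pair by $c$. Let $c\downarrow1$. □

We now take the worst case over covariate laws. The critical size of $ms^2$ is

$$D_*=N^{(2\alpha'+1)/(2\alpha+1)}.$$

THEOREM 3.3. *Assume* (B1)–(B5), *and put $\Lambda_*=(1+\Lambda)^{\alpha/(2\alpha+1)}$.*

(i) *We have $1-o(1)\le q_N(\mathcal Q)/q_N^0\le\Lambda_*+o(1)$.*

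(ii) *If $ms^2/D_*\to0$, then $q_N(\mathcal Q)/q_N^0\to1$.*

(iii) *If $p\ge N$ and $\limsup ms^2/D_*>0$, then $\limsup q_N(\mathcal Q)/q_N^0>1$.*

(iv) *If $p\ge N$ and $ms^2/D_*\to\infty$, then $q_N(\mathcal Q)/q_N^0\to\Lambda_*$.*

REMARK 3. If $\alpha'\ge\alpha$, then (B5) implies the hypothesis of (ii). The linear part has a cost only when the conditional means are rougher than $f$.

For an instance of (iv), take $\alpha=3$, $\alpha'=1$, $s=1$ and $p=N$. Then (B5) allows $m=o(\sqrt N/\log N)$, and the optimal interval lengthens by the factor $(1+\Lambda)^{3/7}$ as $m$ passes $N^{3/7}$. If the $\beta^{(j)}$ were known to be equal, pooling the data and applying (ii) with $m=1$ would give the oracle length. The loss is caused by heterogeneity.

PROOF OF THEOREM 3.3(i) AND (ii). Part (i) follows from Theorems 3.1 and 3.2 and Lemma 5(c).

For (ii), let $A\to\infty$ so slowly that $A^2ms^2/D_*\to0$. Put $R_0=As/\sqrt n$, so that $R_0h^{\alpha'}=o(h^\alpha)$. Take any sequence of laws in $\mathcal Q$ and of pairs $(f,\beta)$ feasible for $\omega_Q(R_0)$, and let $G=g^{\rm T}\beta$. Then $[G]_{\alpha'}\le MR_0$, and $\|G\|_Q\le C\rho$ by (3.1). The interpolation inequality (A.4), with $b=Uh$, gives

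$$\|G\|_\infty\le C\big(U^{-1/2}h^\alpha+U^{\alpha'}R_0h^{\alpha'}\big).$$

This is $o(h^\alpha)$ if $U\to\infty$ slowly. Lemma 5(b) now gives $f(t)\le(1+o(1))q_N^0$, and Theorem 3.2 completes the proof. □

Parts (iii) and (iv) are proved in the next section.

**4. An example.** Let $\alpha'\le\alpha$, $0<\Lambda_0\le\Lambda$, $1\le\mu\le1+\Lambda$ and $1\le D\le p$. Let $\mathbf 1_D\in\mathbb R^p$ indicate the first $D$ coordinates, and let $\psi_\mu$ be the least favorable function of Lemma 5. Define the law $Q(D,\Lambda_0,\mu)$ by

$$\mathbf x=\sqrt{\frac{\Lambda_0}{D}}\,\frac{\psi_\mu(w)}{\|\psi_\mu\|_Q}\,\mathbf 1_D+u, \tag{4.1}$$

where $u\sim N(0,I_p)$ is independent of $w$. Each of the first $D$ covariates depends weakly on $w$ near $t$.

Assumptions (B3) and (B4) hold. By Lemma 5(a),

$$\|g_l\|_\infty\le C\sqrt{\Lambda_0/(Dh)},\qquad [g_l]_{\alpha'}\le C\sqrt{\Lambda_0D_*/D}.$$

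So (B2) holds when $D\ge C_1\Lambda_0D_*$, for a suitable constant $C_1$.

Consider the pair

$$f^*=\psi_\mu,\qquad \beta^*=-\frac{\sqrt{\Lambda_0}}{1+\Lambda_0}\,\frac{\|\psi_\mu\|_Q}{\sqrt D}\,\mathbf 1_D.$$

Since $g^{\rm T}\beta^*=-\Lambda_0\psi_\mu/(1+\Lambda_0)$, we find

$$\|f^*+\mathbf x^{\rm T}\beta^*\|_Q^2=\frac{\|\psi_\mu\|_Q^2}{1+\Lambda_0}\sim\frac{\mu\rho^2}{1+\Lambda_0},\qquad \|\beta^*\|\le C\sqrt{\frac{\Lambda_0}N},\qquad \|\beta^*\|_1\le C\sqrt{\frac{\Lambda_0D}N}. \tag{4.2}$$

THEOREM 4.1. *Assume* (B1), (B5), *$\alpha'\le\alpha$, $D\le p$ and $D/D_*\to\infty$. For $Q=Q(D,\Lambda,1+\Lambda)$, we have $\omega_Q(\infty)\sim\Lambda_*q_N^0$, and*

$$\frac{q_N(Q)}{q_N^0}\to\begin{cases}1,& ms^2/D\to0,\\ \Lambda_*,& ms^2/D\to\infty.\end{cases}$$

Thus weights orthogonal to $\mathbf x$ lose the factor $\Lambda_*$ needlessly in the first case. In the second case no estimator avoids that factor, even if it knows $Q$.

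PROOF. By (4.2), the pair $(f^*,\beta^*)$, multiplied by $1-o(1)$, is feasible in (2.2) for every radius at least $C\sqrt{D/N}$. Also $f^*(t)=\Lambda_*q_N^0$. With Lemma 5(c), this gives the claim on $\omega_Q(\infty)$.

If $D=o(ms^2)$, then $\sqrt{D/N}=o(s/\sqrt n)$. Theorem 3.1, with $A\to\infty$ slowly, and Theorem 3.3(i) give the limit $\Lambda_*$.

If $ms^2=o(D)$, every $\beta$ with $\|\beta\|_1\le As/\sqrt n$ satisfies

$$\|g^{\rm T}\beta\|_\infty\le CA\sqrt{ms^2/D}\;h^\alpha.$$

This is $o(h^\alpha)$ if $A\to\infty$ slowly. Lemma 5(b), (c) and Theorems 3.1 and 3.2 give the limit $1$. □

PROOF OF THEOREM 3.3(iii) AND (iv). In both cases (B5) forces $\alpha'<\alpha$. For (iv), choose $D$ with $D_*=o(D)$ and $D=o(ms^2)$, and use Theorem 4.1 and part (i).

For (iii), pass to a subsequence on which $ms^2\ge c^2D_*$ for some $c>0$. Fix a small $\Lambda_0>0$, and take

$$\mu=1+\Lambda_0/2,\qquad D=\lceil C_1\Lambda_0D_*\rceil.$$

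Then $D\le p$ for large $N$. By (4.2), $\|\beta^*\|_1\le C\Lambda_0s/(c\sqrt n)$, with $C$ independent of $\Lambda_0$. Lemma 2 therefore applies with $\eta=2C\Lambda_0/c$. The left side of (A.1) is at least

$$\Phi\Big(-z\sqrt{\frac{1+\Lambda_0/2}{1+\Lambda_0}}\Big)-\frac{C\Lambda_0^{3/2}}{c}-o(1).$$

The first term exceeds $\delta$ by an amount of order $\Lambda_0$. For $\Lambda_0$ small enough, the whole expression eventually exceeds $\delta$. Along the subsequence, $q_N(\mathcal Q)\ge f^*(t)=(1+\Lambda_0/2)^{\alpha/(2\alpha+1)}q_N^0$. □

**5. Conclusion.** Under (B1)–(B5), heterogeneous sparse linear parts leave the rate for $f(t)$ unchanged but can change the constant. Their effect is that of an $\ell_1$ ball of radius about $s/\sqrt n$. This determines when exact orthogonality to the linear covariates is needed and when it is wasteful.

We have not found the exact constant when $ms^2$ is of the same order as $D_*$. Nor have we treated squared error loss, non-Gaussian errors, or adaptation to unknown $s$, $\sigma$ and $\mathcal F$.

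## APPENDIX: LEMMAS

Lemmas 2–5 assume (B1)–(B5). The first lemma is the duality behind Donoho (1994).

LEMMA 1. *Let $\mathcal K$ be a compact, convex, symmetric subset of a normed space. Let $\mathcal T$ be a continuous linear functional, $\mathcal A$ a continuous linear map into a Hilbert space, and $c>0$. Then*

$$\min_\kappa\Big\{\sup_{x\in\mathcal K}|\mathcal Tx-\langle\kappa,\mathcal Ax\rangle|+c\|\kappa\|\Big\}=\sup\{\mathcal Tx:x\in\mathcal K,\ \|\mathcal Ax\|\le c\}.$$

PROOF. By symmetry the absolute value may be dropped. The function $\mathcal Tx-\langle\kappa,\mathcal Ax\rangle+c\|\kappa\|$ is continuous, convex in $\kappa$ and affine in $x$. The minimax theorem of Sion (1958) allows us to exchange the two extrema. The infimum over $\kappa$ equals $\mathcal Tx$ if $\|\mathcal Ax\|\le c$, and $-\infty$ otherwise. The minimum is attained because the objective is convex, continuous and coercive. □

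The set $\mathcal F$ is compact in the uniform norm, so the lemma applies to all the programs above.

LEMMA 2. *There are constants $\eta_0,C>0$ and a sequence $\varepsilon_N\to0$ with the following property. Let $f^*\in\mathcal F$, $0<\eta\le\eta_0$ and $\|\beta^*\|_1\le\eta s/(2\sqrt n)$. If*

$$\Phi\Big(-\frac{\sqrt N}{\sigma}\|f^*+\mathbf x^{\rm T}\beta^*\|_Q\Big)-C\eta\sqrt N\|\beta^*\|-\varepsilon_N>\delta, \tag{A.1}$$

*then $q_N(Q)\ge f^*(t)$.*

The random rounding below is a form of Maurey's empirical method (Pisier (1981)). The moment calculation follows the pattern of sparse Hanson–Wright inequalities (Zhou (2019)).

PROOF. Put $b=\eta/\sqrt n$ and $\pi_l=\min(1,|\beta_l^*|/b)$, so that $\sum_l\pi_l\le s/2$. Partition $\{l:\pi_l>0\}$ into as few blocks as possible, each of total $\pi$-mass at most one. Any two blocks together have mass greater than one, so there are at most $s$ blocks.

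Independently in each block, select at most one index, choosing $l$ with probability $\pi_l$. Set $\beta_l=\beta_l^*/\pi_l$ at the selected indices and $\beta_l=0$ elsewhere. Then $\beta$ is $s$-sparse and $E\beta=\beta^*$. Blocks consisting of an index with $\pi_l=1$ do not contribute to $\xi=\beta-\beta^*$, and we disregard them. Let $S$ be the set selected from the other blocks. On $S$ we have $|\beta_l|=b$.

Let $P_\pm$ be the law of the data when $f=\pm f^*$ and every $\beta^{(j)}=\pm\beta^*$. Let $\tilde P_\pm$ be the mixture in which $f=\pm f^*$ and the $\beta^{(j)}$ are independent copies of $\pm\beta$. We compare these laws conditionally on the covariates.

Let $\mathbf G=\mathbf X^{\rm T}\mathbf X/n$ be the Gram matrix of a whole subpopulation, and let $\Sigma=E[\mathbf x\mathbf x^{\rm T}]$. By Bernstein's inequality, with probability $1-o(1)$, we have $\|\mathbf G-\Sigma\|_{\max}\le C\sqrt{\ell/n}$ in all subpopulations. On this event, (B5) and $\|\Sigma\|_{\rm op}\le C$ give

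$$\max_{|S|,|S'|\le s}\|\mathbf G_{SS'}\|_{\rm op}\le C,\qquad \sum_{l,l'}\pi_l\pi_{l'}\mathbf G_{ll'}^2\le C\Big(\|\pi\|^2+\frac{s^2\ell}{n}\Big). \tag{A.2}$$

For the second bound, note that the symmetric matrix $(\Sigma_{ll'}^2)$ has bounded row sums.

For one subpopulation, the chi-squared divergence of the mixture from the unmixed law satisfies

$$1+\chi^2=E\exp(n\xi^{\rm T}\mathbf G\xi'/\sigma^2),$$

where $\xi'$ is an independent copy of $\xi$. The exponential is convex in each of $\xi$ and $\xi'$, and each is a sum of independent centered block terms. Symmetrizing twice gives

$$1+\chi^2\le E\exp(\varsigma^{\rm T}W\varsigma'),\qquad W=4\eta^2\sigma^{-2}\mathbf G_{SS'},$$

where $\varsigma,\varsigma'$ are independent vectors of random signs. For small $\eta_0$, (A.2) gives $\|W\|_{\rm op}^2\le1/2$. Use $\cosh x\le e^{x^2/2}$ to replace the signs by standard Gaussian variables. Given $S$ and $S'$, this bounds the expectation by

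$$\det(I-W^{\rm T}W)^{-1/2}\le\exp(\|W\|_F^2).$$

Write $V_{ll'}=16\eta^4\sigma^{-4}\mathbf G_{ll'}^2$, so that $\|W\|_F^2=\sum_{l\in S,l'\in S'}V_{ll'}$. For small $\eta_0$, (A.2) also shows that any $s$ entries in a row or column of $V$ sum to at most $1/2$. For numbers $x_l\in[0,1]$, independence of the blocks gives

$$E\exp\Big(\sum_{l\in S}x_l\Big)\le\exp\Big(2\sum_l\pi_lx_l\Big).$$

Apply this first to $S$, with $x_l=\sum_{l'\in S'}V_{ll'}$. Then apply it to $S'$, with $x_{l'}=2E\sum_{l\in S}V_{ll'}\le1$. The result is

$$1+\chi^2\le\exp\Big(4\sum_{l,l'}\pi_l\pi_{l'}V_{ll'}\Big).$$

Multiply over the $m$ subpopulations, and use (A.2) and $\|\pi\|^2\le n\|\beta^*\|^2/\eta^2$. The conditional divergence for the whole sample is at most

$$\exp\{C\eta^2N\|\beta^*\|^2+Cms^2\ell/n\}-1.$$

By (B5), it follows that

$$\mathrm{TV}(\tilde P_\pm,P_\pm)\le C\eta\sqrt N\|\beta^*\|+\varepsilon_N. \tag{A.3}$$

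Put $H=f^*+\mathbf x^{\rm T}\beta^*$. Given the covariates, the two error probabilities of any test between $P_+$ and $P_-$ sum to at least $2\Phi(-\sqrt N\|H\|_N/\sigma)$. Since $x\mapsto\Phi(-\sqrt x)$ is convex, the unconditional sum is at least $2\Phi(-\sqrt N\|H\|_Q/\sigma)$. By (A.1) and (A.3), the sum for $\tilde P_+$ and $\tilde P_-$ exceeds $2\delta$.

If $q_N(Q)<f^*(t)$, the sign of a suitable estimator would be a test with both errors at most $\delta$. This is a contradiction. □

We will use a standard interpolation inequality. For $F$ on an interval $I$ of length at least $b$, and for integers $0\le i<a$,

$$b^i\|F^{(i)}\|_\infty\le C_a\big(b^{-1/2}\|F\|_{L_2(I)}+b^a[F]_a\big). \tag{A.4}$$

It follows from Taylor's formula on subintervals of length $b$ and the equivalence of norms on polynomials of bounded degree. In particular, the members of $\mathcal F$ and the $g_l$ are uniformly Lipschitz.

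LEMMA 3. *For a sample of size $n'\in[\tau n,n]$, with probability at least $1-Ce^{-2\ell}$, every $H=f+\mathbf x^{\rm T}d$ with $f\in\mathcal F$ and $d\in\mathbb R^p$ satisfies*

$$\big|\|H\|_{n'}-\|H\|_Q\big|\le C\tau\|H\|_Q+C\big(\|d\|_1/\sqrt k+1/k\big).$$

PROOF. Write $H=F(w)+u^{\rm T}d$, where $F=f+g^{\rm T}d$. Divide $[0,1]$ into $k$ equal cells. There is a step function $F_0$ on these cells with $\|F-F_0\|_\infty\le C(1+\|d\|_1)/k$. It suffices to treat $H_0=F_0+u^{\rm T}d$.

Let $P_{n'}$ be the empirical measure. Note that $\tau^2n'\ge k\ell/2$ for large $N$. Chernoff's bound shows that, with the stated probability, all cell counts are within a factor $1\pm C\tau$ of their means. Then

$$|(P_{n'}-Q)F_0^2|\le C\tau\|F_0\|_Q^2$$

for all step functions $F_0$.

Take $1/2$-nets of the unit ball of step functions in $L_2(Q)$, and of the unit balls of all coordinate subspaces of dimension $k\wedge p$. They contain at most $5^k$ and $(5p)^k$ points, respectively. For points of these nets, Bernstein's inequality applies to $(P_{n'}-Q)(u^{\rm T}d)(u^{\rm T}d')$. Given the $w_i$, (B3) makes $P_{n'}(F_0u^{\rm T}d)$ sub-Gaussian with variance proxy $C/n'$. A union bound shows that all these quantities are at most $C\tau$ in absolute value, with the stated probability. By bilinearity, the bounds extend to the unit balls at the cost of a factor $4$.

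Now order the entries of an arbitrary $d$ by magnitude and cut it into pieces of length $k$. The Euclidean norms of the pieces sum to at most $\|d\|+\|d\|_1/\sqrt k$. Hence

$$|(P_{n'}-Q)H_0^2|\le C\tau\big(\|F_0\|_Q+\|d\|+\|d\|_1/\sqrt k\big)^2\le C\tau\big(\|H_0\|_Q^2+\|d\|_1^2/k\big).$$

The last step uses $\|H_0\|_Q^2=\|F_0\|_Q^2+d^{\rm T}\Sigma_ud$. Taking square roots completes the proof. □

LEMMA 4. *For any fixed $r\in\mathbb R^p$, with probability $1-o(1)$:*

(a) *$\|\beta^{(j)}-\hat\beta^{(j)}\|_1\le R'$ for all $j$;*

(b) *$m^{-1}\sum_j\|\beta^{(j)}_{\hat S_j^c}\|_1\le\sqrt\tau R$;*

(c) *$m^{-1}\sum_j\|r_{\hat S_j}\|^2\le s\|r\|_\infty^2+\sqrt\tau\|r\|^2$.*

PROOF. Condition on pilot covariates for which Lemma 3 holds, and suppress the index $j$. By Lemma 1, the minimum of (2.5) equals

$$\sup\{d_l:f\in\mathcal F,\ \|d\|_1\le k^{-1/2},\ \|f+\mathbf x^{\rm T}d\|_{n_1}\le1/k\}.$$

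This is at most $C/k$ by Lemma 3 and (3.1). Consequently,

$$T=J\beta+\xi+\Xi,\qquad \|\Xi\|_\infty\le C/k,\qquad \|J-I\|_{\max}\le C/\sqrt k,$$

where $\xi_l=v_l^{\rm T}\epsilon$ is centered Gaussian with variance at most $C/(\tau n)$. With probability $1-o(1)$, we have $\|\xi\|_\infty+\|\Xi\|_\infty\le\lambda$ in all subpopulations. We work on this event, on which $\beta$ is feasible in the program defining $\bar\beta$.

Let $\Delta=\bar\beta-\beta$. Since $\|\bar\beta\|_1\le\|\beta\|_1$, we have $\|\Delta\|_1\le2s\|\Delta\|_\infty$. Feasibility of both vectors gives $\|\Delta\|_\infty\le2\lambda+C\|\Delta\|_1/\sqrt k$. By (2.4), it follows that $\|\Delta\|_1\le8s\lambda$. Therefore

$$\|\tilde\beta-\beta-\xi\|_\infty=\|\Xi+(I-J)\Delta\|_\infty\le C/k+Cs\lambda/\sqrt k\le\theta/2.$$

If $l\notin\hat S$, then $|\beta_l|\le2\theta+|\xi_l|$. Thus

$$\|\beta-\hat\beta\|_1\le8s\lambda+s(2\theta+\lambda)=o(R'),$$

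which proves (a). Also $\|\beta_{\hat S^c}\|_1\le\sum_{l:\beta_l\ne0}(2\theta+|\xi_l|)$. The right side has mean at most $Cs\theta=C\tau R$, so Markov's inequality gives (b).

If $\beta_l=0$ and $l\in\hat S$, then $|\xi_l|>\theta/2$. This has probability at most $C\tau$, by Chebyshev's inequality. The support of $\beta$ contributes at most $s\|r\|_\infty^2$ to $\|r_{\hat S}\|^2$. Another application of Markov's inequality gives (c). □

LEMMA 5. *The supremum in* (3.2) *is attained at a function $\phi$. For $\mu\ge1$ in a bounded set, put*

$$h_\mu=(\mu/N)^{1/(2\alpha+1)},\qquad \psi_\mu(w)=h_\mu^\alpha\,\phi\big((w-t)/h_\mu\big).$$

(a) *For large $N$, $\psi_\mu\in\mathcal F$ and $\psi_\mu(t)=\mu^{\alpha/(2\alpha+1)}q_N^0$. Moreover, $\|\psi_\mu\|_Q^2\sim\mu\rho^2$, and $\|\psi_\mu\|_\infty+h^a[\psi_\mu]_a\le Ch^\alpha$ for each fixed $a\in[1,\alpha]$.*

(b) *Suppose $f_N\in\mathcal F$, $\|f_N\|_Q=O(\rho)$, $\|G_N\|_\infty=o(h^\alpha)$ and $\|f_N+G_N\|_Q^2\le\mu\rho^2$, with $\mu$ fixed. Then $f_N(t)\le(1+o(1))\mu^{\alpha/(2\alpha+1)}q_N^0$.*

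(c) *Uniformly in $R\in[0,\infty]$, $1-o(1)\le\omega_Q(R)/q_N^0\le\Lambda_*+o(1)$.*

PROOF. By (A.4), the functions admissible in (3.2) are uniformly bounded, as are their derivatives of order less than $\alpha$. The Arzelà–Ascoli theorem and Fatou's lemma give a maximizer $\phi$.

The dilation $\phi\mapsto c^\alpha\phi(\cdot/c)$ preserves $[\phi]_\alpha$ and multiplies $\int\phi^2$ by $c^{2\alpha+1}$. Hence the integral constraint is active at $\phi$. Likewise, replacing $\sigma^2$ by $\mu\sigma^2$ multiplies $c_0$ by $\mu^{\alpha/(2\alpha+1)}$. Part (a) now follows from a change of variables and dominated convergence.

For (b), put $\phi_N(x)=h^{-\alpha}f_N(t+hx)$. By (A.4) with $b=h$, every subsequence has a further subsequence that converges locally uniformly to some $\phi_\infty$ with $[\phi_\infty]_\alpha\le L$. For each fixed $U$,

$$\int_{-U}^U\{\phi_N(x)+o(1)\}^2\nu(t+hx)\,dx\le N\|f_N+G_N\|_Q^2\le\mu z^2\sigma^2.$$

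Letting $N$ and then $U$ tend to infinity gives $\nu(t)\int\phi_\infty^2\le\mu z^2\sigma^2$. So $\phi_\infty(0)\le\mu^{\alpha/(2\alpha+1)}c_0$.

For the lower bound in (c), take $\beta=0$ and $f=(1-o(1))\psi_1$. For the upper bound, use (3.1) and apply (b) with $G_N=0$ and $\mu=1+\Lambda$. □
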